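# Two Constraints Break the Cube-Root Barrier for Correctly Specified Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments affect several outcomes, and a constrained optimal regime maximizes the mean of one subject to bounds on the others. Policy search estimates such a regime without modelling the outcomes. The usual price is cube-root convergence and regret of order $n^{-2/3}$. We show that this price falls when at least two constraints bind, provided the class searched contains the optimal regime for all nearby bounds. The data come from a randomized trial with $J\ge3$ bounded outcomes.

For any such class of finite VC dimension, regret of order $n^{-J/(J+1)}\log^3n$ is attainable on average along the efficient frontier. This requires a covariate law known up to a bounded factor, and a treatment effect vector that is bounded away from zero and whose direction has a bounded density. It requires no smoothness. The exponent is optimal for classes of VC dimension of order $\log n$.

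For smooth parametric classes, under smoothness and nondegeneracy conditions, we construct a root-$n$ asymptotically normal estimator of the index at a given bound. With a single constraint, a nonvanishing effect vector, nondegenerate outcome noise and an index of dimension at least two, no estimator attains this rate locally uniformly.

## 1 Introduction

A treatment regime assigns treatment on the basis of patient information. When efficacy competes with toxicity and cost, one can maximize the mean primary outcome subject to bounds on the means of the others. Ruan [17] formulated this problem for parametric regimes, smoothed the estimated values with a kernel, and displayed the solutions along an efficient frontier. That paper states root-$n$ normality of the estimated index under linear models for all outcomes. Other methods for constrained regimes include [3, 13, 21, 22]. We ask how well the regime can be estimated when the class of regimes is correct but no outcome model is available.

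For a single objective the answer is well understood. Suppose a class of VC dimension $v$ contains the optimal regime and the usual linear margin condition holds. Then the minimax regret is of order $(v/n)^{2/3}$, up to logarithms [12, 14]. The index of a linear rule converges at rate $n^{-1/3}$ [11]. Smoothing improves this rate [6, 24], but root-$n$ estimation is out of reach [2]. A parametric outcome model gives regret of order $1/n$, and Hu, Kallus and Mao [7] established this separation between modelling outcomes and modelling decisions. Work on learning a whole Pareto frontier, such as [23], bounds the cost of solving all trade-offs together.

Here we show that solving the trade-offs together can be faster than solving any one of them alone. We assume that the class contains the optimal regime along an open piece of the frontier, as one hopes when offering clinicians a choice of bounds. Under the further conditions stated in Section 2, we prove three things.

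1. For an arbitrary VC class and $J\ge3$ outcomes, the frontier-averaged regret has exponent $J/(J+1)$ instead of $2/3$, and this exponent is sharp (Theorems 2.2 and 2.3). For three outcomes and $\log n\lesssim v\le n^{1/4}$, the worst-case minimax rate is $vn^{-3/4}$ up to logarithms.
2. For a smooth parametric class and at least two binding constraints, the index at a given bound has a root-$n$ asymptotically normal estimator (Theorem 2.4).
3. One constraint does not suffice for root-$n$ estimation when the effect vector never vanishes (Theorem 2.5).

The mechanism is simple. A patient who is indifferent between treatments at two trade-offs is indifferent at every trade-off on the line through them. With two constraints, optimal decision boundaries cross, and their crossings locate other boundaries. Patients far from a boundary therefore carry information about it.

Several ingredients have precedents. Recovering one value from random related values is the idea of self-correction [1], and inferring labels from a small queried set is central to [10]. Integrating threshold losses gives a quadratic loss [18]. Averaging kernel estimators can restore the root-$n$ rate [15], as can pooling thresholds that share a single index [4, 19]. We assume no shared index.

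## 2 Methodology

### 2.1 Define the efficient frontier

#### 2.1.1 Dataset

We observe $n$ independent copies of $O=(X,A,Y)$, with covariates $X\in\mathbb R^p$, treatment $A\in\{-1,1\}$ and outcomes $Y\in[-1,1]^J$. Large values of $Y_1$ and small values of the other outcomes are preferred. The number of constraints is $k=J-1$. For $y\in\mathbb R^J$, write $y_c=(y_2,\dots,y_J)$. The empirical mean is $\mathbb P_n$, and $c,C$ denote positive constants that may change between lines.

#### 2.1.2 Potential outcomes

Throughout, the potential outcomes $Y^*(a)$ satisfy the following.

- *A1.* $Y=Y^*(A)$.
- *A2.* $\{Y^*(-1),Y^*(1)\}$ is independent of $A$ given $X$.
- *A3.* The assignment probabilities $P(a\mid x)$ are known and at least $\epsilon>0$.

A regime $\pi$ is the indicator of assigning treatment $1$. Put
$$
\Gamma=\frac{AY}{P(A\mid X)},\qquad \Gamma^0=\frac{\mathbb I(A=-1)Y}{P(-1\mid X)},\qquad \tau(x)=\mathbb E(\Gamma\mid X=x).
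$$
Then $\tau$ is the vector of conditional treatment effects, and the value of $\pi$ is $V(\pi)=\mathbb E\{\Gamma^0+\Gamma\pi(X)\}$.

#### 2.1.3 Constrained optimal regimes

The efficient frontier is
$$
F(\nu)=\sup\{V_1(\pi):V_c(\pi)\le\nu\},\tag{1}
$$
where $\pi$ ranges over all regimes. For multipliers $\lambda\in(0,\infty)^k$, let
$$
w_\lambda=(1,-\lambda),\qquad \tau_\lambda=w_\lambda^\top\tau,\qquad \pi_\lambda=\mathbb I(\tau_\lambda>0).
$$
The regret at $\lambda$ is
$$
R(\lambda,\pi)=w_\lambda^\top\{V(\pi_\lambda)-V(\pi)\}=\mathbb E\big[|\tau_\lambda(X)|\,\mathbb I\{\pi(X)\ne\pi_\lambda(X)\}\big].\tag{2}
$$

If $V_c(\pi')\le V_c(\pi)$, then $V_1(\pi')-V_1(\pi)\le R(\lambda,\pi)-R(\lambda,\pi')$. Hence regret bounds the distance to the frontier:
$$
0\le F\{V_c(\pi)\}-V_1(\pi)\le R(\lambda,\pi).
$$
The same inequality shows that, if $\tau_\lambda(X)\neq0$ almost surely, $\pi_\lambda$ is the unique solution of (1) at $\nu(\lambda)=V_c(\pi_\lambda)$. All $k$ constraints bind there.

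Let $\Lambda\subset(0,\infty)^k$ be a known open ball of radius $2r$, and let $\Lambda_0$ be the concentric open ball of radius $r$. Our main assumption on the class $\Pi$ is:

- *F. Correct specification along the frontier.* For every $\lambda\in\Lambda$, $\pi_\lambda$ agrees almost surely with a member of $\Pi$.

In other words, $\Pi$ contains the solution of (1) at each bound $\nu(\lambda)$, $\lambda\in\Lambda$.

### 2.2 Regret for arbitrary classes

Let $k\ge2$, and let $\Pi$ have VC dimension at most $v$, where $v\ge1$. In this subsection we assume:

- *V1.* The law of $X$ has a density between $1/L$ and $L$ with respect to a known probability measure $\mu$.
- *V2.* $|\tau(X)|\ge1/L$, and $\tau(X)/|\tau(X)|$ has a density at most $L$ on the unit sphere of $\mathbb R^J$.

Condition V2 implies the linear margin condition $\Pr\{|\tau_\lambda(X)|\le t\}\le Ct$ on $\Lambda$.

#### 2.2.1 Reconstructing the frontier from a few regimes

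Let $\Pi_n\subset\Pi$ be a smallest $n^{-k-4}$-net in $L^1(\mu)$, and put
$$
m=\{nv^{k-2}(\log n)^{2k-1}\}^{1/(k+2)}.
$$
We may suppose that $n$ is large and $mv\log n\le n$, since otherwise Theorem 2.2 below is trivial. Form a set $Z$ of *anchors* by including each point of $\Lambda\cap n^{-2}\mathbb Z^k$ independently with probability $mn^{-2k}$.

Consider an assignment $\sigma=(\sigma_z)_{z\in Z}$ of members of $\Pi_n$ to the anchors. Say that $\sigma$ *certifies* the decision $a\in\{0,1\}$ at $(x,\lambda)$ if
$$
\lambda\in\operatorname{conv}\{z\in Z:\sigma_z(x)=a\}.
$$
Let $\sigma^\lambda$ be the first $\pi\in\Pi_n$, in a fixed order, that minimizes
$$
\mu\{x:\sigma\text{ certifies }1-\pi(x)\text{ at }(x,\lambda)\}.\tag{3}
$$

**Lemma 2.1.** *Assume F, V1 and V2. If each $\sigma_z$ is a member of $\Pi_n$ closest to $\pi_z$, then for every $\lambda\in\Lambda_0$,*
$$
\mathbb E_Z R(\lambda,\sigma^\lambda)\le C\,\frac{v^{k-1}(\log n)^{2k}}{m^{k+1}}=C\,\frac{mv\log n}{n}.
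$$

Convexity alone leaves a fraction of about $1/m$ of the patients undecided, which suggests regret $m^{-2}$. The lemma shows that requiring the reconstruction to lie in $\Pi_n$ improves this to $m^{-(k+1)}$.

#### 2.2.2 Upper and lower bounds

Let $\widehat\sigma$ maximize $\mathbb P_n\int_{\Lambda_0}w_\lambda^\top\Gamma\,\sigma^\lambda(X)\,d\lambda$ over all assignments, and set $\widehat\pi_\lambda=\widehat\sigma^\lambda\in\Pi$.

**Theorem 2.2.** *Let $J\ge3$, and assume F, V1 and V2. For $n\ge2$,*
$$
\mathbb E\int_{\Lambda_0}R(\lambda,\widehat\pi_\lambda)\,d\lambda\le C\,v^{2(J-1)/(J+1)}\,n^{-J/(J+1)}(\log n)^3,
$$
*where $C$ depends only on $J,\Lambda,L$ and $\epsilon$.*

**Theorem 2.3.** *For $J\ge3$ and any $\Lambda$, there are constants $L,c,C$ with the following property. If $n$ is large and $v$ is an integer with $C\log n\le v\le n^{(J-2)/(J+1)}$, there are a measure $\mu$ and a class $\Pi$ of VC dimension at most $v$ such that every estimator satisfies*
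$$
\sup_P\,\mathbb E_P\int_{\Lambda_0}R(\lambda,\widehat\pi_\lambda)\,d\lambda\ge c\,v\,n^{-J/(J+1)}.
$$
*The supremum is over balanced trials satisfying F, V1 and V2. The estimator need not take values in $\Pi$.*

For $J=3$ the two bounds agree in both $v$ and $n$, up to the logarithm. Appendices A and B contain the proofs.

### 2.3 Asymptotic normality for smooth classes

#### 2.3.1 Conditions

Now let $\Pi$ consist of the regimes $\pi(x;\theta)=\mathbb I\{g(x;\theta)>0\}$, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. Write $V(\theta)$ for the value and $\dot g=\nabla_\theta g$. Call a family of functions *locally independent* on a set if it is linearly independent on each nonempty relatively open subset. We replace V1 and V2 by the following conditions.

- *B1.* The function $g$ is $C^\infty$. On each boundary $\{g(\cdot;\theta)=0\}$, we have $\nabla_xg\ne0$, and the components of $\dot g(\cdot;\theta)$ are locally independent. If this boundary meets the set $\mathcal X$ in B2, no other index gives the same regime almost surely.
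- *B2.* $X$ has a density $f\in C^3(\mathbb R^p)$, and $\mathcal X=\{f>0\}$ is bounded and known. The function $\tau$ has a $C^3$ extension, with bounded derivatives, to a bounded open set $\mathcal U\supset\overline{\mathcal X}$.
- *B3.* For each $\lambda\in\Lambda$, there is an interior point $\theta(\lambda)$ of $\Theta$ such that $\tau_\lambda$ and $g(\cdot;\theta(\lambda))$ have the same sign on $\mathcal U$. The gradient of $\tau_\lambda$ is nonzero at its zeros. The set $S_\lambda=\{x\in\mathcal X:\tau_\lambda(x)=0\}$ is nonempty, and $\tau_2,\dots,\tau_J$ are locally independent on it.

Condition B3 is F on a neighbourhood of the support, together with nondegeneracy of the boundary and the constraints. Fix a bound $\nu=\nu(\lambda^*)$, where $\lambda^*\in\Lambda_0$ is unknown. The target is $\theta^*=\theta(\lambda^*)$.

#### 2.3.2 The estimator

Let $I(\theta',\theta'')$ be the set of points in $\mathcal X$ where the boundaries indexed by $\theta'$ and $\theta''$ meet with linearly independent normals. Define
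$$
D(\theta,\theta',\theta'')=\int_{I(\theta',\theta'')}g(x;\theta)^2\,\chi(x,\theta',\theta'')\,dS(x),\tag{4}
$$
where $dS$ is surface measure and the weight $\chi>0$ is chosen in Appendix C to make $D$ a $C^3$ function. The function $D$ depends only on $g$ and $\mathcal X$. Since $2\tau_\lambda=\tau_{\lambda+u}+\tau_{\lambda-u}$,
$$
D\{\theta(\lambda),\theta(\lambda+u),\theta(\lambda-u)\}=0\qquad\text{whenever }\lambda\pm u\in\Lambda.\tag{5}
$$

Let $K(t)=\int_{-\infty}^tK'$, where $K'$ is smooth, even and supported on $[-1,1]$, with $\int K'=1$ and $\int t^2K'(t)\,dt=0$. With $h=n^{-1/5}$, put
$$
\widehat V(\theta)=\mathbb P_n\big[\Gamma^0+\Gamma K\{g(X;\theta)/h\}\big],\qquad
\widehat M(\theta,\lambda,\vartheta)=\mathbb P_n\big[g(X;\vartheta)^2\,w_\lambda^\top\Gamma\,K\{g(X;\theta)/h\}\big].
$$
Let $\rho\ge0$ be a smooth radial function that is positive exactly when $r/2<|u|<r$.

1. *Pilot.* Maximize $\widehat V_1$ over $\Theta$ subject to $\widehat V_c\le\nu$. Call the solution $\tilde\theta$ and its multiplier $\tilde\lambda$.
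2. *Other trade-offs.* For $r/2\le|\lambda-\tilde\lambda|\le r$, let $\check\theta(\lambda)$ be a measurable maximizer of $\widehat M(\cdot,\lambda,\tilde\theta)$ over $\Theta$.
3. *Fit the crossings.* Put
$$
Q(\theta)=\int\rho(u)D\{\theta,\check\theta(\tilde\lambda+u),\check\theta(\tilde\lambda-u)\}\,du,\qquad
\bar\theta=\tilde\theta-\{\nabla^2Q(\tilde\theta)\}^{-1}\nabla Q(\tilde\theta).
$$
4. *Restore the constraints.* With $\widehat G=\nabla\widehat V_c(\tilde\theta)$ and $\widehat T=\{\nabla^2(w_{\tilde\lambda}^\top\widehat V)(\tilde\theta)\}^{-1}\widehat G^\top$, put
$$
\widehat\theta=\bar\theta-\widehat T(\widehat G\widehat T)^{-1}\{\widehat V_c(\bar\theta)-\nu\}.
$$

If a step is undefined, return any point of $\Theta$.

#### 2.3.3 Limiting distribution

Call a sequence of laws $P^{(n)}$ *admissible* if its members satisfy B1–B3 with common $f,\Lambda,\mathcal U$ and assignment probabilities, and $\tau^{(n)}\to\tau$ in $C^3(\mathcal U)$. An estimator is *locally root-$n$ consistent* if $\sqrt n\{\widehat\theta-\theta^*(P^{(n)})\}$ is tight under every admissible sequence, with $\nu$ held fixed.

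**Theorem 2.4.** *Assume B1–B3 and $k\ge2$. Then*
$$
\sqrt n(\widehat\theta-\theta^*)=\sqrt n(\mathbb P_n-P)\varphi+o_p(1)\xrightarrow{d}N(0,\operatorname{Var}\varphi),
$$
*where $\varphi$ is the bounded function in (14). The estimator is locally root-$n$ consistent, and $R\{\lambda^*,\pi(\cdot;\widehat\theta)\}=O_p(1/n)$.*

The proof is in Appendices C and D. Three derivatives suffice in every dimension $p$. Subsampling [16] then gives confidence intervals for any coordinate with positive limiting variance.

### 2.4 A single constraint

**Theorem 2.5.** *Assume B1–B3, $k=1$ and $q\ge2$. Suppose that $\tau$ has no zero on $\overline{\mathcal X}$, and that the eigenvalues of $\operatorname{Var}(Y\mid X,A=1)$ are bounded away from zero. Then no estimator is locally root-$n$ consistent.*

Appendix E gives the proof. At every law meeting these regularity conditions, locally root-$n$ estimation is therefore possible exactly when at least two constraints bind.

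## 3 Examples

### 3.1 Nonlinear regimes

Condition B1 holds for ellipsoids. It also holds for rules $x_1>\sum_i\theta_i\phi_i(x_2,\dots,x_p)$ with linearly independent analytic functions $\phi_i$.

The class need not reveal the form of the effects. Take $\overline{\mathcal X}\subset(0,\infty)^2$ and the rules $x_1>\theta_1+\theta_2x_2+\theta_3x_2^2$. If $\Theta$ is large enough and the optimal boundaries meet $\mathcal X$, both
$$
\tau=\omega(x)(x_1,1,x_2)\qquad\text{and}\qquad \tau=\omega(x)(\sqrt{x_1},1,x_2)
$$
satisfy B3, for any smooth positive $\omega$. The same estimator is root-$n$ normal in both cases.

### 3.2 Linear regimes

For linear rules, the strength of the assumption can be made explicit.

**Proposition 3.1.** *Let $g(x;\theta)=x_1+\theta_1+\sum_{i=2}^p\theta_ix_i$. Under B1–B3 with $k\ge2$, there are a matrix $B$ and a positive function $\omega$ such that $\tau(x)=\omega(x)B(1,x^\top)^\top$ on $\bigcup_{\lambda\in\Lambda}S_\lambda$.*

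This is a local form of the fundamental theorem of projective geometry; compare [20]. It is proved in Appendix F. The linear effects of [17] correspond to $\omega\equiv1$. Here the common scale $\omega$ and the baseline outcomes have no parametric form, and neither do the effects outside the region swept by the boundaries.

## 4 Conclusion

If a class of regimes is correct along a frontier with at least two binding constraints, the optimal regimes at different bounds carry information about one another. Under the stated conditions, this gives the regret exponent $J/(J+1)$ for arbitrary classes and root-$n$ inference for smooth ones.

The results concern statistical rates, and no computational efficiency is claimed. Theorem 2.2 controls the average distance to the frontier, while the estimator of Theorem 2.4 meets a prescribed bound up to $O_p(n^{-1/2})$. The sharp dependence on $v$ for $J\ge4$, the necessity of V1, and the smallest attainable variance remain open.

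## A Proofs of Lemma 2.1 and Theorem 2.2

### A.1 Two known inequalities

Write $\ell=\log n$. A class of VC dimension $v$ has an $L^1(\mu)$ $\delta$-net of size at most $e(v+1)(2e/\delta)^v$ [5]. Hence $\log|\Pi_n|\le Cv\ell$.

We also use Janson's inequality [8; 9, Theorem 2.14]. Let $Z$ contain the elements of a finite set independently, and let $U=\sum_\alpha c_\alpha\mathbb I(B_\alpha\subset Z)$ with $c_\alpha\ge0$. Then
$$
\Pr(U\le\tfrac12\mathbb EU)\le\exp\Big\{-\frac{(\mathbb EU)^2}{8\Delta}\Big\},\qquad
\Delta=\sum_{B_\alpha\cap B_\beta\ne\emptyset}c_\alpha c_\beta\Pr(B_\alpha\cup B_\beta\subset Z).\tag{6}
$$
The sum is over ordered pairs and includes the diagonal. The weighted form follows from the unweighted one by repeating sets, rescaling and taking limits.

### A.2 Proof of Lemma 2.1

Fix $\lambda_0\in\Lambda_0$.

*Step 1: certified patients.* For each $x$ and $a$, the set $\{\lambda:\pi_\lambda(x)=a\}$ is convex. The exact assignment $(\pi_z)_{z\in Z}$ can therefore certify only the correct decision at $(x,\lambda_0)$. Let $\mathcal C$ be the set of $x$ for which it does so.

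The assignment $\sigma$ agrees with the exact one outside a set of $\mu$-measure at most $|Z|n^{-k-4}$. For the member of $\Pi_n$ closest to $\pi_{\lambda_0}$, criterion (3) is thus at most $(|Z|+1)n^{-k-4}$. Consequently, when $|Z|\le n$,
$$
\mu\big(\{\sigma^{\lambda_0}\ne\pi_{\lambda_0}\}\cap\mathcal C\big)\le(2|Z|+1)n^{-k-4}\le n^{-k-2}.\tag{7}
$$

*Step 2: a sufficient condition for certification.* For $\mu$-almost every $x$, define
$$
t(x)=\frac{|\tau_{\lambda_0}(x)|}{|\tau_c(x)|},\qquad e(x)=\operatorname{sgn}\{\tau_{\lambda_0}(x)\}\frac{\tau_c(x)}{|\tau_c(x)|}.
$$
Then $|\tau_{\lambda_0}|\le Ct$, and $\pi_\lambda(x)=\pi_{\lambda_0}(x)$ whenever $e^\top(\lambda-\lambda_0)<t$. The direction of $\tau$ is that of $\pm(t+\lambda_0^\top e,e)$, which is a Lipschitz function of $(t,e)$ for either sign. By V1 and V2, $(t,e)$ has a bounded density under $\mu$ on $(0,\infty)\times S^{k-1}$.

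Choose, measurably in $e$, the vertices $y_1,\dots,y_k$ of a regular simplex in $e^\perp$ with centre $0$ and circumradius $r/2$. For a small constant $c_0$ and $0<s\le c_0$, put
$$
\mathcal R_j(e,s)=\{\lambda_0+y+be:\ y\in e^\perp,\ |y-y_j|\le c_0,\ 0<b<s\},\qquad 1\le j\le k.
$$
Let $\mathcal R_0(e)$ be the ball of radius $c_0$ about $\lambda_0-re/2$. These sets are disjoint and lie in $\Lambda$.

Take a point in each set. The segment from the point in $\mathcal R_0$ to the point in $\mathcal R_j$ crosses $\lambda_0+e^\perp$ within $Cc_0$ of $\lambda_0+y_j$. For small $c_0$, the convex hull of these crossings contains $\lambda_0$. Hence $x\in\mathcal C$ whenever $t(x)\ge s$ and all $k+1$ sets for $e(x)$ contain anchors.

Let $\mathcal G$ be the event that $|Z|\le Cm$ and every ball of radius $c_0$ in $\Lambda$ contains an anchor. Since $n^{1/(k+2)}\le m\le n/\ell$, we have $\Pr(\mathcal G)\ge1-1/n$, and $|Z|\le n$ on $\mathcal G$.

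Suppose $s\ge1/n$, so that the grid spacing is much smaller than $s$. Comparing grid counts with volumes gives, for $i,j\ge1$,
$$
cms\le\mathbb E|Z\cap\mathcal R_j(e,s)|\le Cms,\qquad
\mathbb E|Z\cap\mathcal R_i(e,s)\cap\mathcal R_j(e',s)|\le\frac{Cms^2}{d(e,e')},\tag{8}
$$
where $d(e,e')=\max\{s,\sin\angle(e,e')\}$. The second bound comes from the volume of the intersection of two slabs in a bounded set.

*Step 3: a large error set contains certified patients.* Put $t_*=C_1\ell/m$, with $C_1$ large. Fix $\pi\in\Pi_n$ and $s=2^{-i}t_*\ge1/n$, where $i\ge1$. Let
$$
E=\{x:\pi(x)\ne\pi_{\lambda_0}(x),\ s<t(x)\le2s\},\qquad a=\mu(E).
$$
For $a>0$, consider
$$
U=\int_E\prod_{j=1}^k|Z\cap\mathcal R_j(e(x),s)|\,d\mu(x).
$$
This has the form required in (6), with sets of size $k$. By (8), $\mathbb EU\ge ca(ms)^k$.

For fixed $x,x'$, write $d=d\{e(x),e(x')\}$. Pairs of $k$-tuples with exactly $j$ common points contribute at most
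$$
C(ms^2/d)^j(ms)^{2k-2j}=C(ms)^{2k}(md)^{-j}
$$
to the integrand of $\Delta$. Therefore
$$
\frac{\Delta}{(\mathbb EU)^2}\le\frac Ca\sum_{j=1}^km^{-j}\sup_x\int_Ed^{-j}\,d\mu(x').
$$

The density bound gives $\mu\{x'\in E:d\le y\}\le Csy^{k-1}$. Put $y_0=(a/s)^{1/(k-1)}$, and split the range $s\le d\le1$ into $O(\ell)$ dyadic intervals. For $j<k$, the part $d>y_0$ contributes at most $ay_0^{-j}$ to the integral. Each interval below $y_0$ contributes at most $Csy_0^{k-1-j}=Cay_0^{-j}$. For $j=k$, the dyadic sum of $Cs/y$ is bounded. Thus
$$
\frac{\Delta}{(\mathbb EU)^2}\le C\Big\{\ell\sum_{j=1}^{k-1}(my_0)^{-j}+\frac1{m^ka}\Big\}.
$$

Suppose that
$$
a\ge a_*:=C_2\,\ell\,(v\ell^2)^{k-1}m^{-k}.
$$
Then $my_0\ge(C_2/C_1)^{1/(k-1)}v\ell^2$ and $m^ka\ge C_2v\ell$. By taking $C_2$ large, we make $(\mathbb EU)^2/\Delta$ exceed any prescribed multiple of $v\ell$. Apply (6) and a union bound over $\pi$ and $s$. With probability at least $1-1/n$, every such $E$ with $a\ge a_*$ has $U\ge\mathbb EU/2$.

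On this event and $\mathcal G$, Step 2 gives
$$
\mu(E\cap\mathcal C)\ge U/|Z|^k\ge cas^k\ge cn^{-k-1},
$$
because $a_*=C_2m^2v/n\ge1/n$. For $\pi=\sigma^{\lambda_0}$, this contradicts (7). So each shell $\{s<t\le2s\}$ contains errors of $\sigma^{\lambda_0}$ of measure less than $a_*$.

*Step 4: summation.* On the same events, the shells contribute at most $C\sum_ssa_*\le Ct_*a_*$ to the regret. Patients with $t\le2/n$ contribute at most $C/n$.

For a patient with $t>t_*$, the sets $\mathcal R_1(e,t_*),\dots,\mathcal R_k(e,t_*)$ all contain anchors except with probability $k\exp(-cmt_*)\le1/n$. By Fubini's theorem and (7), these patients contribute at most $C/n$ in expectation. So do the exceptional events, since regret is bounded. Finally, $t_*a_*=Cv^{k-1}\ell^{2k}m^{-k-1}$. ∎

### A.3 Proof of Theorem 2.2

For an assignment $\sigma$, define
$$
\mathcal L_\sigma(O)=\int_{\Lambda_0}w_\lambda^\top\Gamma\{\pi_\lambda(X)-\sigma^\lambda(X)\}\,d\lambda.
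$$
Its mean is the integrated regret, and $\widehat\sigma$ minimizes its empirical mean. Let $\delta(x)$ be the volume of $\{\lambda\in\Lambda_0:\sigma^\lambda(x)\ne\pi_\lambda(x)\}$. Then $|\mathcal L_\sigma|\le C\delta(X)$.

Since $|\tau(x)|\ge1/L$, the affine function $\lambda\mapsto\tau_\lambda(x)$ either has slope at least $c$ or is bounded away from zero on $\Lambda_0$. In both cases, $\{\lambda\in\Lambda_0:|\tau_\lambda(x)|\le y\}$ has volume at most $Cy$. The integral of $|\tau_\lambda(x)|$ over a set of volume $\delta(x)$ is therefore at least $c\delta(x)^2$. By (2),
$$
P\mathcal L_\sigma^2\le C\,P\mathcal L_\sigma.
$$

Condition on $Z$. Bernstein's inequality and a union bound show that, with probability at least $1-2\exp(-y)$, every assignment satisfies
$$
|(\mathbb P_n-P)\mathcal L_\sigma|\le\tfrac12P\mathcal L_\sigma+C(|Z|v\ell+y)/n.
$$
Hence
$$
\mathbb E(P\mathcal L_{\widehat\sigma}\mid Z)\le3\min_\sigma P\mathcal L_\sigma+C(|Z|v\ell+1)/n.
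$$
Average over $Z$ and apply Lemma 2.1. The result is at most
$$
Cmv\ell/n=Cv^{2k/(k+2)}n^{-(k+1)/(k+2)}\ell^{(3k+1)/(k+2)}.\qquad∎
$$

## B Proof of Theorem 2.3

Let $\lambda^\circ$ be the centre of $\Lambda$. Let $X$ have the uniform law $\mu$ on a small fixed cube in $\mathbb R^k$ centred at $(\lambda_1^\circ,0,\dots,0)$. Put $\delta=c_1n^{-1/(k+2)}$, with $c_1\le1$ small.

*Balls that few hyperplanes meet.* Place disjoint balls of radius $\delta$ in the cube, on a grid of spacing $3\delta$. Their number is of order $\delta^{-k}$, and any hyperplane meets at most $C_0\delta^{1-k}$ of them, where $C_0\ge1$. Keep each ball independently with probability $v\delta^{k-1}/(16C_0)\le1$.

By Chernoff's bound, a given hyperplane meets more than $v/2$ retained balls with probability at most $2^{-v/2}$. The balls met are those whose centres lie in a slab, so only polynomially many sets of balls arise. Since $v\ge C\log n$, there is a selection of $N\ge cv/\delta$ balls of which every hyperplane meets at most $v/2$. Call their centres $b^1,\dots,b^N$.

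*The laws.* For $\eta\in\{-1,1\}^N$, let $U^\eta(x)=b^i+\eta_i(x-b^i)$ on ball $i$, and let $U^\eta(x)=x$ elsewhere. Put
$$
\tau^\eta=c_2(U_1^\eta,1,U_2^\eta,\dots,U_k^\eta),
$$
with $c_2$ small enough that every coordinate lies in $[-1,1]$. Let $A$ be a fair sign. Given $(X,A)$, let the outcomes be independent signs with mean vector $A\tau^\eta(X)/2$. Since $U^\eta(X)$ is uniform on the cube, V1 and V2 hold with a fixed $L$.

*The class.* Let $\Pi$ consist of all $\pi_\lambda^\eta$ with $\lambda\in\Lambda$, so that F holds. Each member is the preimage of a halfspace under some $U^\eta$. Take any $v$ points, and adjoin the reflections of those in retained balls. By Sauer's lemma, halfspaces give at most $(2v+1)^{k+1}$ patterns on this enlarged set. Given such a pattern, the decisions depend on at most $v/2$ coordinates of $\eta$. As $(2v+1)^{k+1}2^{v/2}<2^v$, the VC dimension is less than $v$.

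*Assouad's argument.* Two laws that differ only in $\eta_i$ have $n$-sample Kullback–Leibler divergence at most $Cn\delta^{k+2}$. For small $c_1$, their total variation distance is at most $1/2$. On ball $i$, their weighted effects are $c_2\{\alpha(\lambda)\pm\beta(x,\lambda)\}$, where
$$
\alpha=b_1^i-\lambda_1-\sum_{j\ge2}\lambda_jb_j^i,\qquad \beta=(1,-\lambda_2,\dots,-\lambda_k)(x-b^i).
$$

The cube is small, so the zero set of $\alpha$ passes within $r/4$ of $\lambda^\circ$. Thus $|\alpha|\le\delta/4$ on a subset of $\Lambda_0$ of volume at least $c\delta$. For each $\lambda$, we have $|\beta|\ge\delta/2$ on a part of the ball of measure at least $c\delta^k$. Where both conditions hold, the two effects have opposite signs and magnitude at least $c\delta$.

For any decisions, the integrated regrets on ball $i$ under the two laws therefore sum to at least $c\delta^{k+2}$. Average over $\eta$, use the total variation bound, and sum over $i$. The risk is at least $cN\delta^{k+2}\ge cv\delta^{k+1}$. ∎

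## C Preliminaries for smooth classes

### C.1 The weight in (4)

Consider the open set of $(x,\theta',\theta'')$ for which $x\in\mathcal X$ and the two $x$-gradients are independent. Choose smooth functions $\chi_i\ge0$, compactly supported in this set, whose positivity sets cover it. By the implicit function theorem, (4) with weight $\chi_i$ is a smooth function $D_i$. Take $\chi=\sum_ic_i\chi_i$, where $c_i>0$ decreases so quickly that both this series and $\sum_ic_iD_i$ converge in $C^3$ on compact sets.

### C.2 Smoothed values

Put $M(\theta,\lambda,\vartheta)=\mathbb E\{g(X;\vartheta)^2\tau_\lambda(X)\pi(X;\theta)\}$ and $\varepsilon_n=n^{-2/5}(\log n)^{1/2}$. Unmarked gradients of $V$ and $M$ are in $\theta$.

**Lemma C.1.** *Let $(\widehat N,N)$ be $(\widehat V,V)$ or $(\widehat M,M)$. Then $\nabla N$ is $C^3$ in all its arguments. Uniformly over $\Theta$ and compact sets of the other arguments,*
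$$
\begin{gathered}
\widehat N-N=o_p(1),\qquad \mathbb E\widehat N-N=O(h^3),\qquad \mathbb E\nabla\widehat N-\nabla N=O(h^3),\\
\nabla\widehat N-\mathbb E\nabla\widehat N=O_p(\varepsilon_n),\qquad \nabla^2\widehat N-\nabla^2N=O_p(\varepsilon_n/h).
\end{gathered}
$$
*The $\vartheta$-derivative of $\nabla\widehat M-\mathbb E\nabla\widehat M$ is also uniformly $O_p(\varepsilon_n)$.*

*Proof.* Up to a constant, $N=\int a\,\mathbb I(g>0)\,dx$, where $a$ is $C^3$ and supported in $\overline{\mathcal X}$. Let $N_t$ be the same expression with threshold $t$. For small $t$,
$$
\partial_tN_t=-\int_{g=t}\frac{a}{|\nabla_xg|}\,dS,\qquad \nabla N_t=\int_{g=t}\frac{a\,\dot g}{|\nabla_xg|}\,dS.\tag{9}
$$
Use a partition of unity and take $g$ as a local coordinate. This shows that both expressions are $C^3$, and that $\Pr(|g(X;\theta)|\le h)\le Ch$.

Since $\mathbb E\widehat N=\int N_{ht}K'(t)\,dt$, Taylor's theorem gives bias $O(h^3)$ for the value and gradient, and $O(h^2)$ for the Hessian. For $j=1,2$, the summands of the $j$th derivative are $O(h^{-j})$ and have variance $O(h^{1-2j})$. Their Lipschitz constants in the parameters are polynomial in $n$. Bernstein's inequality on a grid of polynomial size gives uniform error $O_p[\{\log n/(nh^{2j-1})\}^{1/2}]$. The undifferentiated value and the $\vartheta$-derivative are treated in the same way. ∎

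### C.3 Population quantities

Let $H=\nabla^2(w_\lambda^\top V)$ and $G=\nabla V_c$, both evaluated at $\theta(\lambda)$, and let $T=\theta'(\lambda)$. For $r/2\le|u|\le r$, put
$$
H_u=\nabla^2M\{\theta(\lambda^*+u),\lambda^*+u,\theta^*\}.
$$
Let $D_{ij}(u)$ be the blocks of the Hessian of $D$ at $\{\theta^*,\theta(\lambda^*+u),\theta(\lambda^*-u)\}$, and put $\Omega=\int\rho(u)D_{11}(u)\,du$.

**Lemma C.2.** *Under B1–B3:*

*(a) The map $\theta(\cdot)$ is $C^3$, $T=H^{-1}G^\top$ is injective, and $H$ and $GT$ are negative definite.*

*(b) On each compact subset of $\mathcal U\times\Lambda$, $c|\tau_\lambda(x)|\le|g(x;\theta(\lambda))|\le C|\tau_\lambda(x)|$.*

*(c) Each $H_u$ is negative definite.*

*(d) If $k\ge2$, then $\Omega$ is positive definite.*

*Proof.* (a) By (2) and B1, $\theta(\lambda)$ is the unique maximizer of $w_\lambda^\top V$ on the compact set $\Theta$. It is therefore continuous. On $S_\lambda$ we have $\nabla_x\tau_\lambda=c_\lambda(x)\nabla_xg$, with $c_\lambda>0$. Differentiating (9), whose integrand vanishes on the optimal boundary, gives
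$$
H=-\int_{S_\lambda}c_\lambda f\,\frac{\dot g\dot g^\top}{|\nabla_xg|}\,dS.\tag{10}
$$
This is negative definite by B1. The implicit function theorem now shows that $\theta(\cdot)$ is $C^3$, with $T=H^{-1}G^\top$.

Differentiate the two descriptions of the moving boundary in $\lambda$. This gives $-\tau_c^\top=c_\lambda\dot g^\top T$ on $S_\lambda$. By B3, $T$ is injective, so $GT=T^\top HT$ is negative definite.

(b) Away from the common zeros, use continuity. Near a zero, the derivatives of both functions in a fixed normal direction lie between positive constants. On each short segment in that direction, the two functions vanish at the same point. Compactness completes the argument.

(c) Formula (10) holds for $H_u$ with the extra weight $g(x;\theta^*)^2$. On $S_{\lambda^*+u}$, we have $\tau_{\lambda^*}=u^\top\tau_c$, which is not identically zero. So the weight is positive on a nonempty relatively open set, and B1 applies.

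(d) Let $S'$ be the set of points in $S_{\lambda^*}$ where $\tau_c\ne0$ and $\tau_c/|\tau_c|$ has a nonzero tangential derivative. This set is relatively open. It is nonempty, since otherwise $\tau_c$ would have constant direction on an open piece of $S_{\lambda^*}$, contrary to B3 and $k\ge2$.

For $x\in S'$, take $u$ of length $3r/4$ along such a derivative. Then $u^\top\tau_c$ vanishes at $x$ and has a nonzero tangential derivative there. The functions $\tau_{\lambda^*}\mp u^\top\tau_c$ thus vanish at $x$ with independent gradients. In other words, $x$ belongs to $I_u=I\{\theta(\lambda^*+u),\theta(\lambda^*-u)\}$.

By (5), $D_{11}(u)=2\int_{I_u}\dot g\dot g^\top\chi\,dS$. Suppose $a^\top\Omega a=0$. Continuity gives $a^\top D_{11}(u)a=0$ throughout the annulus. Hence $a^\top\dot g(\cdot;\theta^*)$ vanishes on $S'$, and B1 gives $a=0$. ∎

## D Proof of Theorem 2.4

Here $H,G,T$ are evaluated at $\lambda^*$.

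*Step 1: the pilot.* Since $G$ has full row rank, there are strictly feasible points arbitrarily close to $\theta^*$. Uniform convergence of $\widehat V$ then gives $V_1(\tilde\theta)\ge V_1(\theta^*)-o_p(1)$ and $V_c(\tilde\theta)\le\nu+o_p(1)$. Thus $\tilde\theta$ nearly maximizes $w_{\lambda^*}^\top V$, and $\tilde\theta\to\theta^*$ in probability.

With probability tending to one, $\widehat G$ has full row rank. The multiplier then exists, is unique, and converges to $\lambda^*>0$. So all empirical constraints are active. Consider the map
$$
(\theta,\lambda)\mapsto\big(\nabla(w_\lambda^\top V)(\theta),\ V_c(\theta)-\nu\big).
$$
Its Jacobian at $(\theta^*,\lambda^*)$ is nonsingular by Lemma C.2(a). Its value at $(\tilde\theta,\tilde\lambda)$ is $O_p(\varepsilon_n)$ by Lemma C.1. Hence
$$
|\tilde\theta-\theta^*|+|\tilde\lambda-\lambda^*|=O_p(\varepsilon_n).
$$

*Step 2: the other trade-offs.* Put
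$$
e(u)=\check\theta(\tilde\lambda+u)-\theta(\tilde\lambda+u),\qquad
\xi(\lambda)=(\nabla\widehat M-\mathbb E\nabla\widehat M)\{\theta(\lambda),\lambda,\theta^*\}.
$$
For each $\vartheta\in\Theta$, the weight $g(X;\vartheta)^2$ is positive almost surely. So $\theta(\lambda)$ is the unique maximizer of $M(\cdot,\lambda,\vartheta)$, and $\nabla M$ vanishes there. Compactness and uniform convergence give $\sup_u|e(u)|=o_p(1)$.

Expand the first-order condition for $\check\theta$. Lemmas C.1 and C.2(c) first give $\sup_u|e(u)|=O_p(\varepsilon_n)$. They then give, uniformly in $u$,
$$
e(u)=-H_u^{-1}\xi(\tilde\lambda+u)+O_p(h^3+\varepsilon_n^2/h).\tag{11}
$$
Here replacing the weight index $\tilde\theta$ by $\theta^*$ costs $O_p(\varepsilon_n^2)$, by the last statement of Lemma C.1. The remainder in (11) is $O_p(n^{-3/5}\log n)$.

*Step 3: the crossings.* Since $D\ge0$, its gradient vanishes at the triples in (5). Expand about these triples with $\lambda=\tilde\lambda$. We obtain $\nabla^2Q(\tilde\theta)=\Omega+O_p(\varepsilon_n)$ and
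$$
\nabla Q(\tilde\theta)=\Omega\{\tilde\theta-\theta(\tilde\lambda)\}+\int\rho(u)\{D_{12}(u)+D_{13}(-u)\}e(u)\,du+O_p(\varepsilon_n^2).
$$

Let $\Upsilon(u)=\rho(u)\{D_{12}(u)+D_{13}(-u)\}H_u^{-1}$, extended by zero outside the annulus. This function is Lipschitz. By (11) and Lemma C.2(d),
$$
\bar\theta-\theta(\tilde\lambda)=\Omega^{-1}\int\Upsilon(\lambda-\tilde\lambda)\xi(\lambda)\,d\lambda+o_p(n^{-1/2}).
$$
Replacing $\tilde\lambda$ by $\lambda^*$ inside $\Upsilon$ costs $O_p(\varepsilon_n^2)$. Therefore
$$
\bar\theta-\theta(\tilde\lambda)=\Omega^{-1}(\mathbb P_n-P)\psi_h+o_p(n^{-1/2}),\tag{12}
$$
where
$$
\psi_h(O)=g(X;\theta^*)^2\int\Upsilon(\lambda-\lambda^*)\,\dot g(X;\theta(\lambda))\,w_\lambda^\top\Gamma\,\frac1hK'\Big\{\frac{g(X;\theta(\lambda))}h\Big\}\,d\lambda.
$$

*Step 4: the averaged score is bounded.* Put $b=|\tau_c(X)|$. By Lemma C.2(b), the integrand vanishes unless $|\tau_\lambda(X)|\le Ch$. Within the support of $\Upsilon(\cdot-\lambda^*)$, this set of $\lambda$ has volume at most $C\min(1,h/b)$. If the set is nonempty, then $|g(X;\theta^*)|\le C(h+b)$. Hence
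$$
|\psi_h|\le C(h+b)^2\min(1/h,1/b)\le C(h+b).\tag{13}
$$

If $b=0$, then $\psi_h\to0$. If $b>0$, Lemma C.2(b) shows that $\lambda\mapsto g(X;\theta(\lambda))$ has nonzero gradient at its zeros. The coarea formula then gives $\psi_h\to\psi$, where
$$
\psi(O)=g(X;\theta^*)^2\int_{\{\lambda:\tau_\lambda(X)=0\}}\frac{\Upsilon(\lambda-\lambda^*)\,\dot g(X;\theta(\lambda))\,w_\lambda^\top\Gamma}{|\nabla_\lambda g(X;\theta(\lambda))|}\,dS(\lambda).
$$
Set $\psi=0$ when $b=0$. By (13), the convergence also holds in $L^2(P)$. We may therefore replace $\psi_h$ by $\psi$ in (12).

*Step 5: the constraints.* Let $\Xi=T(GT)^{-1}$. By Lemma C.1, its estimate has error $O_p(\varepsilon_n/h)$. Also $\bar\theta-\theta^*=O_p(\varepsilon_n)$, and $K\{g(X;\theta^*)/h\}\to\pi(X;\theta^*)$ in $L^2(P)$. Lemma C.1 thus gives
$$
\widehat V_c(\bar\theta)-\nu=G(\bar\theta-\theta^*)+(\mathbb P_n-P)\{\Gamma_c^0+\Gamma_c\pi(X;\theta^*)\}+o_p(n^{-1/2}).
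$$

Now $\theta(\tilde\lambda)-\theta^*=T(\tilde\lambda-\lambda^*)+O_p(\varepsilon_n^2)$ and $(I-\Xi G)T=0$. So the error in $\tilde\lambda$ cancels in the definition of $\widehat\theta$. Using (12), we get $\widehat\theta-\theta^*=(\mathbb P_n-P)\varphi+o_p(n^{-1/2})$, with
$$
\varphi=(I-\Xi G)\Omega^{-1}\psi-\Xi\{\Gamma_c^0+\Gamma_c\pi(X;\theta^*)\}.\tag{14}
$$
The central limit theorem gives normality. The regret bound follows by expanding $w_{\lambda^*}^\top V$ at its interior maximum.

*Step 6: admissible sequences.* Along an admissible sequence, the population criteria and their derivatives in Lemma C.1 converge uniformly. So do $\theta(\cdot)$ and $T$ on compact sets. Since $GT$ is nonsingular, the fixed bound $\nu$ corresponds to multipliers $\lambda_n^*\to\lambda^*$.

The separation of the maxima, the constants in Lemma C.2(b), and the inverses of $H,H_u,GT$ and $\Omega$ are then controlled uniformly for large $n$. Steps 1–3, the bound (13), and Step 5 with the smoothed indicator retained all hold along the sequence. They express $\widehat\theta-\theta^*(P^{(n)})$ as a centred mean of uniformly bounded variables plus $o_p(n^{-1/2})$. This proves local root-$n$ consistency. ∎

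## E Proof of Theorem 2.5

Shrink $\mathcal U$ so that its closure lies in the original neighbourhood and contains no zero of $\tau$. Since $q\ge2$, there is a unit vector $a$ with $Ga=0$. Let $\beta$ be smooth and supported in $[-1,1]$, with $\beta(0)=1$. For small fixed $b>0$, put
$$
\theta_\delta(\lambda)=\theta(\lambda)+\delta\,\beta\{(\lambda-\lambda^*)/b\}\,a.
$$

*Effects with these optimal regimes.* Write $\varrho=\tau_1/\tau_2$, and let
$$
W=\{x\in\mathcal U:\tau_2(x)\ne0,\ |\varrho(x)-\lambda^*|<2b\}.
$$
On $W$, $|\tau_2|$ is bounded below. By B3 and Lemma C.2(b), $\lambda\mapsto g(x;\theta(\lambda))$ has the unique zero $\varrho(x)$, with slope bounded away from zero.

For small $\delta$, the implicit function theorem gives a unique zero $\varrho_\delta(x)$ of $\lambda\mapsto g(x;\theta_\delta(\lambda))$, and this zero is simple. It has three properties:

- $\varrho_\delta\to\varrho$ in $C^3$ as $\delta\to0$;
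- $\varrho_\delta=\varrho$ wherever $|\varrho-\lambda^*|\ge b$;
- $|\varrho_\delta-\varrho|\le C|\delta|$, with $C$ independent of $b$.

The last follows from $c|\varrho_\delta-\varrho|\le|g(x;\theta(\varrho_\delta))|\le C|\delta|$.

Replace $\tau_1$ by $\tau_1+\Delta_\delta$, where $\Delta_\delta=\tau_2(\varrho_\delta-\varrho)$ on $W$ and $\Delta_\delta=0$ elsewhere. On $W$, the new weighted effect $\tau_2(\varrho_\delta-\lambda)$ has the sign of $g(x;\theta_\delta(\lambda))$. Its gradient at a zero is nonzero, because $\nabla_xg\ne0$. Outside $W$, $|\tau_\lambda|$ is bounded below for $|\lambda-\lambda^*|\le b$, so no sign changes there. For small $\delta$, the boundaries still meet $\mathcal X$, and $\tau_2\ne0$ on them. Thus B3 holds with the path $\theta_\delta$.

*A law with these effects.* Let $\Sigma(X)=\operatorname{Var}(Y\mid X,A=1)$, let $e_1$ be the first coordinate vector, and define
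$$
\frac{dP_\delta}{dP}=1+\mathbb I(A=1)\Delta_\delta(X)\,e_1^\top\Sigma(X)^{-1}\{Y-\mathbb E(Y\mid X,A=1)\}.
$$
For small $\delta$ this is a density. It adds $\Delta_\delta$ to $\tau_1$, and leaves the law of $(X,A)$ and the function $V_2$ unchanged. Moreover,
$$
\chi^2(P_\delta,P)\le C\delta^2\Pr\{|\tau_{\lambda^*}(X)|\le Cb\}\le C\delta^2b,
$$
with $C$ independent of $b$.

*The target moves.* Since $Ga=0$, we have $V_2\{\theta_\delta(\lambda^*)\}=\nu+O(\delta^2)$. Since $GT\ne0$, the new multiplier is $\lambda^*+O(\delta^2)$. For fixed $b$, therefore,
$$
\theta^*(P_\delta)=\theta^*+\delta a+O(\delta^2).
$$

Let $b_n\to0$ sufficiently slowly, and take $\delta_n=(nb_n)^{-1/2}$. The resulting sequence $P^{(n)}$ is admissible, and $\sqrt n|\theta^*(P^{(n)})-\theta^*|\to\infty$. Its $n$-sample $\chi^2$ divergence from $P$ is bounded, so it is contiguous. If $\sqrt n(\widehat\theta-\theta^*)$ is tight under $P$, it is then tight under $P^{(n)}$. Hence $\sqrt n\{\widehat\theta-\theta^*(P^{(n)})\}$ is not. ∎

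## F Proof of Proposition 3.1

Fix $\lambda\in\Lambda$. As in Lemma C.2(d), some function $u^\top\tau_c$ has a zero on $S_\lambda$ with nonzero tangential derivative. A zero persists for all $u$ in an open set.

For such $u$ and small $s\ne0$, the hyperplanes indexed by $\theta(\lambda)$ and $\theta(\lambda+su)$ are distinct. Their intersection in $\mathcal X$ is the nonempty set $\{\tau_\lambda=u^\top\tau_c=0\}$, which does not depend on $s$. So these hyperplanes share a flat of codimension two, and $\theta(\lambda+su)$ moves along a line. It follows that $\partial_u^2\theta\wedge\partial_u\theta=0$. This identity is polynomial in $u$, and hence holds for every $u$.

Apply a left inverse of $T$ to $\partial_u^2\theta$. The result is a quadratic map $\mathcal Q(u)$ satisfying $u_j\mathcal Q_i=u_i\mathcal Q_j$. Thus $\mathcal Q(u)=2(\gamma^\top u)u$, for a $C^1$ vector field $\gamma(\lambda)$. By polarization,
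$$
\partial_{ij}\theta=\gamma_i\partial_j\theta+\gamma_j\partial_i\theta.
$$

Put $E_{il}=\partial_l\gamma_i-\gamma_i\gamma_l$. Equality of mixed third derivatives gives
$$
E_{il}\,\partial_j\theta-E_{ij}\,\partial_l\theta+(E_{jl}-E_{lj})\,\partial_i\theta=0.
$$
The vectors $\partial_j\theta$ are independent. Taking the coefficient of $\partial_j\theta$ and summing over $j$ gives $kE_{il}=E_{li}$. Since $k\ge2$, we get $E=0$.

In particular, $\gamma=-\nabla\log\alpha$ on the ball $\Lambda$, for some positive function $\alpha$. Direct differentiation shows that $\alpha$ and $\alpha\theta$ have zero second derivatives. Hence, for some matrix $B$,
$$
\alpha(\lambda)\,g(x;\theta(\lambda))=w_\lambda^\top B(1,x^\top)^\top.
$$
For $x\in\bigcup_\lambda S_\lambda$, the right side and $w_\lambda^\top\tau(x)$ are affine in $\lambda$, have the same sign on $\Lambda$, and vanish at an interior point. They are therefore positive multiples of each other. ∎
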